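# A Chentsov Theorem for Quantum Fidelities and Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bhattacharyya angle between probability distributions decreases under noise and is the length of a shortest path. For product distributions, it is determined by the angles between the factors. We find all quantum distances with these properties. Precisely, we consider metrics on the invertible states of all finite-dimensional systems such that (i) data processing holds, (ii) the distance between product states is some fixed function of the distances between the factors, and (iii) the distance between commuting qubit states is an infimum of path lengths. Up to a constant factor, these metrics are exactly Hilbert's projective metric and the angles $\arccos F_z$, where $F_z$ is the $z$-fidelity and $1/2\le z\le 1$. No smoothness, classical formula, or particular composition function is assumed. Exactly three of them are length metrics: the Bures angle, the Holevo (Wigner–Yanase) angle, and Hilbert's metric.

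We also characterize fidelities. Among the symmetric, multiplicative quantum extensions $\mathbf F$ of the classical fidelity that obey data processing, $\sqrt{1-\mathbf F}$ satisfies the triangle inequality only if $\mathbf F=F_z$ with $1/2\le z\le1$. This is a converse to a recent theorem of Sra. Within the same class, the secrecy-based multivariate fidelity reduces to $\mathbf F$ on all pairs of states only for the Uhlmann and Holevo fidelities.

## 1 Introduction

A distance between states is useful in information theory when it respects the basic operations on those states. Noise should not increase it, errors from successive steps should at most add, and its value for independent systems should be computable from its values for the parts. The Fisher–Rao distance between probability distributions does all of this. Chentsov's theorem explains its status: up to scale, it comes from the only Riemannian metric that contracts under stochastic maps [Che82].

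For quantum states, uniqueness fails. Petz found infinitely many contractive Riemannian metrics, indexed by operator monotone functions [Pet96]. Quantum fidelities are just as abundant. They include those of Uhlmann [Uhl76], Holevo [Hol72], and Matsumoto [Mat10], as well as the $z$-fidelities [AD15]. Roy recently described all additive, monotone quantum Rényi divergences of invertible states, and order $1/2$ of this description supplies many more [Roy27].

Nuradha, Mishra, Leditzky, and Wilde built multivariate fidelities from several of these quantities [NMLW25]. The Uhlmann and Holevo fidelities stand out in their work. These are the two for which the average pairwise fidelity is shown to be uniformly continuous, and the two to which the secrecy-based construction is applied. That paper asks which other $z$-fidelities give a distance. Behind this question lies a wider one: which fidelities give a geometry at all, and why do the same two keep appearing?

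We answer this with a uniqueness theorem of Chentsov type. It drops the Riemannian hypothesis and asks instead for compatibility with tensor products.

### 1.1 Classical and quantum statistical distances

The classical fidelity of probability vectors is $F_{\mathrm{cl}}(p,p')=\sum_i\sqrt{p_ip'_i}$. The Bhattacharyya angle $\arccos F_{\mathrm{cl}}$ is half the Fisher–Rao distance. For $z\ge1/2$, the $z$-fidelity and its angle are

$$
F_z(\rho,\sigma):=\big\|\rho^{1/4z}\sigma^{1/4z}\big\|_{2z}^{2z},\qquad \Theta_z:=\arccos F_z .
$$

Each $F_z$ is symmetric and multiplicative, equals $F_{\mathrm{cl}}$ on commuting states, and obeys data processing [AD15, Zha20]. The Uhlmann fidelity is $F_{1/2}$, and $\Theta_{1/2}$ is the Bures angle. The Holevo fidelity is $F_1$, and $\Theta_1$ is proportional to the geodesic distance of the Wigner–Yanase metric [GI03].

Komálovics and Molnár also asked for which $z$ the function $(\operatorname{Tr}A+\operatorname{Tr}B-2F_z(A,B))^{1/2}$ is a metric on positive matrices [KM24]. Zhang gave a counterexample at $z=2$ [Zha26], and Sra proved that it is a metric for $z\in[1/2,1]$ [Sra26].

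A distance of a different kind is Hilbert's projective metric. For invertible states it is

$$
h(\rho,\sigma):=\ln(\lambda_{\max}/\lambda_{\min}),
$$

where $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues of $\sigma^{-1/2}\rho\sigma^{-1/2}$. It contracts under channels [RKW11] and is additive under tensor products. Line segments are shortest paths for it.

### 1.2 Contributions

Our main result (Theorem 5.1) concerns metrics on invertible states that obey data processing and some composition law, and that are given by path length on commuting qubit states. These are exactly the positive multiples of $h$ and of $\Theta_z$ with $z\in[1/2,1]$. Only $\Theta_{1/2}$, $\Theta_1$, and $h$ are length metrics (Corollary 5.2). The proof has a classical half and a quantum half.

The classical half (Theorem 4.3) shows that such a metric is proportional, on commuting states, to the Bhattacharyya angle or to Hilbert's metric. It starts from the description of additive divergences by Mu, Pomatto, Strack, and Tamuz [MPST21]. Of the continuum of Rényi orders in that description, only $1/2$ and $\infty$ survive. Unspecified composition laws have also been studied for classical $f$-divergences; see the discussion in [Bal26].

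The quantum half (Theorem 3.2) concerns symmetric, multiplicative extensions of $F_{\mathrm{cl}}$ that obey data processing. It shows that the triangle inequality, or merely a dimension-free continuity bound, forces such an extension to be $F_z$ with $z\in[1/2,1]$. It also singles out the Uhlmann and Holevo fidelities through the multivariate constructions of [NMLW25] (Corollary 3.3).

The new content is necessity. That $F_z$ satisfies the triangle inequality in this range is Sra's theorem. We include a short proof from Carlen–Lieb convexity, in the $r$-state form that we need. Our arguments also use catalysts made of sums of powers, as in [DFLY05], and the tensor-power method, as in [AN11]. The link between pairs of projections and the $\alpha$-$z$ divergences appears in [VTH25].

### 1.3 Paper organization

Section 2 fixes notation and states three known results. Section 3 treats fidelities, Section 4 treats distances between commuting states, and Section 5 contains the classification. Section 6 lists open questions. The longer proofs are in Appendix A.

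## 2 Notations and background

All Hilbert spaces are finite-dimensional, and a channel is a completely positive, trace-preserving map. We abbreviate positive semi-definite as PSD and write $\|\cdot\|_q$ for the Schatten norm. Probability vectors are identified with diagonal states. The classical Rényi divergence is $D_\alpha(p\|p')=\frac1{\alpha-1}\ln\sum_ip_i^\alpha (p'_i)^{1-\alpha}$, extended by limits to $\alpha\in\{1,\infty\}$. It is nondecreasing in $\alpha$.

A path in a metric space is continuous with respect to that metric, and its length is the supremum of the sums of consecutive distances over partitions. A *length metric* is one in which every distance is the infimum of the lengths of the paths joining the two points.

**Fact 2.1 (Carlen–Lieb convexity [CL08, Theorem 1.1]).** For $q\in[1,2]$ and any matrix $K$, the function
$$T\mapsto\|T^{1/q}K\|_q^q=\operatorname{Tr}\big[(K^\dagger T^{2/q}K)^{q/2}\big]$$
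is convex on PSD matrices. Being homogeneous of degree one, it is subadditive.

**Fact 2.2 (Additive generators [Lin65]).** Let $0<\Delta\le\infty$. Let $\Gamma$ be a continuous, commutative, associative, nondecreasing operation on $[0,\Delta]$ with $\Gamma(s,0)=s$, and suppose that $\Gamma(s,s)>s$ for $0<s<\Delta$. Then there is a continuous, strictly increasing $\phi:[0,\Delta]\to[0,\infty]$ with $\phi(0)=0$ and
$$\phi(\Gamma(s,t))=\min\{\phi(s)+\phi(t),\phi(\Delta)\}.$$

**Fact 2.3 (Additive classical divergences [MPST21, Theorem 2]).** Let $D$ be a real-valued function of pairs of strictly positive probability vectors that is additive under products and nonincreasing under stochastic maps. Then there are finite positive measures $\mu_\pm$ on $[1/2,\infty]$ such that
$$D(p,p')=\int D_\alpha(p\|p')\,\mathrm d\mu_+(\alpha)+\int D_\alpha(p'\|p)\,\mathrm d\mu_-(\alpha).$$

The statement in [MPST21] concerns bounded likelihood ratios on general sample spaces. For finite alphabets, see [Haa25, Theorem 7 and Example 9].

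## 3 Many forms of the triangle inequality

**Definition 3.1 (Multiplicative fidelity).** A *multiplicative fidelity* is a symmetric real function $\mathbf F$ of pairs of states, of any rank and in every dimension, with the following properties:

1. Reduction to the classical fidelity: $\mathbf F=F_{\mathrm{cl}}$ on commuting pairs.
2. Data processing: $\mathbf F(\rho,\sigma)\le\mathbf F(\mathcal N(\rho),\mathcal N(\sigma))$ for every channel $\mathcal N$.
3. Multiplicativity: $\mathbf F(\rho\otimes\rho',\sigma\otimes\sigma')=\mathbf F(\rho,\sigma)\mathbf F(\rho',\sigma')$.

The first two properties give $0\le\mathbf F\le1$. We assume neither continuity nor a direct-sum property.

Following [NMLW25], we define for $r\ge2$ the average pairwise fidelity, the secrecy measure, and the secrecy-based multivariate fidelity:

$$
\mathbf F_{\mathrm{av}}(\rho_1,\dots,\rho_r):=\frac2{r(r-1)}\sum_{i<j}\mathbf F(\rho_i,\rho_j),
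$$

$$
\mathbf S(\rho_1,\dots,\rho_r):=\sup_\sigma\frac1r\sum_i\mathbf F(\rho_i,\sigma),\qquad 
\mathbf F_S:=\frac{r\mathbf S^2-1}{r-1}.
$$

**Theorem 3.2 (Fidelities with a triangle inequality).** For a multiplicative fidelity $\mathbf F$, the following are equivalent, each being required in all dimensions:

- (a) $\mathbf F=F_z$ for some fixed $z\in[1/2,1]$.
- (b) $\mathbf F_S\le\mathbf F_{\mathrm{av}}$ on all tuples of states.
- (c) $\mathbf F_S\le\mathbf F$ on all pairs of states.
- (d) $\arccos\mathbf F$ satisfies the triangle inequality.
- (e) $\sqrt{1-\mathbf F}$ satisfies the triangle inequality.
- (f) There is a constant $L$, independent of the dimension, such that for all states $\rho,\tau,\sigma$ and all $\delta\in[0,1]$,
$$\mathbf F((1-\delta)\rho+\delta\tau,\sigma)\le\mathbf F(\rho,\sigma)+L\sqrt\delta .$$

*Proof.* See Appendix A.2. ∎

**Corollary 3.3 (Characterization of the Uhlmann and Holevo fidelities).** Let $\mathbf F$ be a multiplicative fidelity. Then $\mathbf F_S=\mathbf F$ on all pairs if and only if $\mathbf F$ is the Uhlmann or the Holevo fidelity. Moreover, $\mathbf F_S=\mathbf F_{\mathrm{av}}$ on all tuples if and only if $\mathbf F$ is the Holevo fidelity.

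*Proof.* See Appendix A.3. ∎

## 4 Statistical distances between commuting states

**Definition 4.1 (Statistical distance).** A *statistical distance* $d$ assigns a real-valued metric to the set of invertible states of each system, subject to the following requirements:

- (D1) Data processing: $d(\mathcal N(\rho),\mathcal N(\sigma))\le d(\rho,\sigma)$ for every channel $\mathcal N$ for which the two outputs are invertible.
- (D2) Composition law: there is a function $\Gamma$, the same for all systems, such that
$$d(\rho\otimes\rho',\sigma\otimes\sigma')=\Gamma\big(d(\rho,\sigma),d(\rho',\sigma')\big).$$
- (D3) Path length for a bit: the distance between two commuting qubit states is the infimum of the lengths of the paths joining them.

We call the states $\beta_x:=\operatorname{diag}(1,e^x)/(1+e^x)$, for $x\in\mathbb R$, *coins*.

**Proposition 4.2 (Coins and the composition law).** Let $d$ be a statistical distance.

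1. There is an odd, continuous, strictly increasing function $g$ with $d(\beta_x,\beta_y)=|g(x)-g(y)|$.
2. The values of $d$ form the interval $[0,\Delta)$, where $\Delta:=2\sup g$. Each value is attained by a pair $(\beta_{-x},\beta_x)$.
3. There is a continuous, strictly increasing $\phi:[0,\Delta)\to[0,\infty)$ with $\phi(0)=0$ such that $\phi\circ d$ is additive under tensor products. Also, $\Gamma(s,t)\le s+t$.

*Proof.* See Appendix A.4. ∎

**Theorem 4.3 (Classical dichotomy).** For every statistical distance $d$, there is $c>0$ such that one of the following holds:

1. $d=c\arccos F_{\mathrm{cl}}$ on commuting pairs. In this case $\Delta=c\pi/2$, and $\cos(d/c)$ is multiplicative on all pairs of invertible states.
2. $d=c\,h$ on commuting pairs.

*Proof.* See Appendix A.5. ∎

**Remark 4.4 (The purely classical statement).** The same proofs apply to metrics defined only on strictly positive probability vectors, with stochastic maps in place of channels. Thus (D1)–(D3) characterize the Fisher–Rao and Hilbert distances, up to scale, among all metrics on open simplices.

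## 5 Quantum statistical distances

**Theorem 5.1 (Classification of statistical distances).** The statistical distances of Definition 4.1 are exactly

$$
c\,\arccos F_z\quad(c>0,\ 1/2\le z\le1)\qquad\text{and}\qquad c\,h\quad(c>0).
$$

*Proof.* See Appendix A.6. ∎

**Corollary 5.2 (Three geometries).** Up to a constant factor, exactly three families of length metrics on invertible states satisfy (D1) and (D2). They are the Bures angle $\Theta_{1/2}$, the Holevo angle $\Theta_1$, and Hilbert's metric $h$.

*Proof.* A length metric satisfies (D3), so Theorem 5.1 applies. Suppose that $\Theta_z$ is a length metric. Approximate midpoints then give $\mathbf S(\rho,\sigma)\ge\cos(\Theta_z(\rho,\sigma)/2)$, that is, $\mathbf F_S\ge F_z$ on invertible pairs. This extends to all pairs by continuity of $F_z$. Theorem 3.2(c) and Corollary 3.3 now give $z\in\{1/2,1\}$.

Conversely, each of the three has well-known shortest paths consisting of invertible states. For $h$ they are line segments. For $\Theta_1$ they are the normalizations of $((1-t)\sqrt\rho+t\sqrt\sigma)^2$. For $\Theta_{1/2}$ they are the normalizations of $T_t\rho T_t$, where $T_t=(1-t)I+tT$ and $T>0$ solves $T\rho T=\sigma$. ∎

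In particular, the Bures and Wigner–Yanase metrics are, up to scale, the only members of Petz's family whose geodesic distances obey a composition law. Hilbert's metric is not in that family, because it is unbounded on coins.

**Remark 5.3 (Independence of the requirements).** None of (D1)–(D3) can be omitted from Theorem 5.1. The standard deviation of the eigenvalues of $\ln\rho-\ln\sigma$ is a length metric with composition law $\sqrt{s^2+t^2}$, so it satisfies (D2) and (D3). The trace distance satisfies (D1) and (D3). The Bures distance $\sqrt{2(1-F_{1/2})}$ satisfies (D1) and (D2). None of these three is listed in the theorem.

## 6 Concluding remarks and future directions

Data processing and multiplicativity allow a great many quantum fidelities. The triangle inequality reduces them to the interval between the Uhlmann and Holevo fidelities, and the existence of shortest paths leaves the two endpoints. Starting from distances, the classical fidelity and its multiplicativity are themselves consequences of (D1)–(D3), with Hilbert's metric as the only alternative.

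The following questions are not addressed here.

1. What happens if (D2) is required only for identical copies? Thompson's metric $\|\ln(\sigma^{-1/2}\rho\sigma^{-1/2})\|_\infty$ obeys this weaker law.
2. Is there a stable version of Theorem 5.1, in which the composition law holds approximately?
3. Is there a classification of the multivariate fidelities whose secrecy measures are multiplicative in the sense of [NMLW25]?

## Appendix A (Proofs)

### A.1 Multiplicative fidelities of PSD operators

Extend a multiplicative fidelity to pairs $X=(A,B)$ of PSD operators by

$$
\mathbf F(X):=\sqrt{\operatorname{Tr}A\operatorname{Tr}B}\;\mathbf F\!\left(\frac A{\operatorname{Tr}A},\frac B{\operatorname{Tr}B}\right),
$$

with value zero if $A=0$ or $B=0$. The three properties of Definition 3.1 persist. Direct sums and tensor products of pairs are taken entrywise, and $(a,b)$ denotes a pair of nonnegative scalars. An isometric embedding can be undone by a channel, so $\mathbf F$ is invariant under isometries. We identify pairs related in this way.

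**Lemma A.1.** Every multiplicative fidelity has the following properties:

1. A direct summand of the form $(A',0)$ or $(0,B')$ does not change $\mathbf F$.
2. $\mathbf F$ is nondecreasing in each argument for the PSD order.
3. $\mathbf F(X\oplus Y)\ge\mathbf F(X)+\mathbf F(Y)$.
4. $\mathbf F(X\oplus(a/\lambda,\lambda b))=\mathbf F(X\oplus(a,b))$ for all $\lambda>0$.

*Proof.* (1) Let $X=(A,B)$ with $A,B\neq0$; otherwise both values vanish. Tensoring with the classical pair $(1,1)\oplus(s,0)$, which has fidelity one, gives $\mathbf F(X\oplus(sA,0))=\mathbf F(X)$. Choose $s=\operatorname{Tr}A'/\operatorname{Tr}A$. Channels that replace the state of the second block then convert $X\oplus(sA,0)$ and $X\oplus(A',0)$ into each other. The other case follows by symmetry.

(2) The channel that adds the two diagonal blocks maps $(A,B)\oplus(A',0)$ to $(A+A',B)$. Now use (1) and data processing. In particular, deleting a direct summand cannot increase $\mathbf F$.

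(3) The pair $(X\oplus Y)^{\otimes n}$ contains $N=\binom nk$ copies of $X^{\otimes k}\otimes Y^{\otimes(n-k)}$ as summands. Taking $N$ copies amounts to tensoring with $(I_N,I_N)$, which has fidelity $N$. Hence

$$
\mathbf F(X\oplus Y)^n\ge\max_k\binom nk\mathbf F(X)^k\mathbf F(Y)^{n-k}\ge\frac{(\mathbf F(X)+\mathbf F(Y))^n}{n+1}.
$$

Take $n$th roots and let $n\to\infty$.

(4) Put $\ell=(1/\lambda,\lambda)$, $Y=(a,b)$, and $C_n=\bigoplus_{k=1}^n\ell^{\otimes k}$, so that $\mathbf F(C_n)=n$. The pair $C_{n+1}\otimes(X\oplus(\ell\otimes Y))$ contains $\ell\otimes C_n\otimes(X\oplus Y)$ as a summand. Therefore
$$(n+1)\,\mathbf F(X\oplus(\ell\otimes Y))\ge n\,\mathbf F(X\oplus Y).$$
Let $n\to\infty$. The same argument with $1/\lambda$ gives the reverse inequality. ∎

### A.2 Proof of Theorem 3.2 (Fidelities with a triangle inequality)

**(a) ⇒ (b).** Put $q=2z\in[1,2]$. Statement (b) is equivalent to

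$$
\Big(\sum_iF_z(\rho_i,\sigma)\Big)^2\le\sum_{i,j}F_z(\rho_i,\rho_j)\quad\text{for all states }\sigma. \tag{A.1}
$$

By continuity we may take $\sigma$ invertible. Let $T_i=|\rho_i^{1/2q}\sigma^{1/2q}|^q$ and $T=\sum_iT_i$, so that $\operatorname{Tr}T=\sum_iF_z(\rho_i,\sigma)$. Polar decomposition gives $\rho_i^{1/2q}=U_iT_i^{1/q}\sigma^{-1/2q}$ with $U_i$ unitary. Applying Fact 2.1 first in $i$ and then in $j$, we obtain

$$
\sum_{i,j}F_z(\rho_i,\rho_j)=\sum_{i,j}\big\|T_i^{1/q}\sigma^{-1/q}T_j^{1/q}\big\|_q^q\ge\big\|T^{1/q}\sigma^{-1/q}T^{1/q}\big\|_q^q=\big\|T^{1/q}\sigma^{-1/2q}\big\|_{2q}^{2q}.
$$

Since $\|\sigma^{1/2q}\|_{2q}=1$, Hölder's inequality gives $\operatorname{Tr}T=\|T^{1/q}\|_q^q\le\|T^{1/q}\sigma^{-1/2q}\|_{2q}^q$. This proves (A.1).

**(b) ⇒ (c).** Take $r=2$.

**(c) ⇒ (d).** For PSD operators, define

$$
\Xi(A,B,C):=\operatorname{Tr}[A+B+C]+2\mathbf F(A,B)-2\mathbf F(A,C)-2\mathbf F(B,C).
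$$

Statement (c) says that $\mathbf F(\rho,\omega)+\mathbf F(\sigma,\omega)\le\sqrt{2+2\mathbf F(\rho,\sigma)}$ for all states. By the arithmetic–geometric mean inequality, $\Xi\ge0$ whenever $\operatorname{Tr}A=\operatorname{Tr}B$. If $t=\operatorname{Tr}B-\operatorname{Tr}A>0$, parts (1) and (3) of Lemma A.1 give
$$\Xi(A,B,C)\ge\Xi(A\oplus t,B\oplus0,C\oplus t)\ge0.$$
By symmetry, $\Xi\ge0$ always.

Apply this to $(a^2\rho_1,b^2\rho_2,c^2\rho_3)$ with $a,b,c\ge0$, and to its permutations. The quadratic form of the matrix $[\mathbf F(\rho_i,\rho_j)]_{i,j=1}^3$ is then nonnegative on real vectors of mixed sign. It is also nonnegative on vectors of constant sign, because its entries are nonnegative. It is therefore the Gram matrix of three unit vectors in $\mathbb R^3$, whose angles satisfy the triangle inequality.

**(d) ⇒ (e).** The function $\theta\mapsto\sqrt{1-\cos\theta}$ is increasing and concave on $[0,\pi]$ and vanishes at zero.

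**(e) ⇒ (f).** Put $\varrho=\sqrt{1-\mathbf F}\le1$ and $\rho'=(1-\delta)\rho+\delta\tau$. Lemma A.1(2) gives $\mathbf F(\rho,\rho')\ge\sqrt{1-\delta}$, so $\varrho(\rho,\rho')\le\sqrt\delta$. Hence
$$\mathbf F(\rho',\sigma)-\mathbf F(\rho,\sigma)=\varrho(\rho,\sigma)^2-\varrho(\rho',\sigma)^2\le2\sqrt\delta.$$

**(f) ⇒ (a).** We first bound $\mathbf F$ on direct sums of pure pairs. We then reduce general pairs to such sums, at a cost that disappears on tensor powers.

*Step 1: Adding a scalar block.* Let $A,A',B$ be PSD with $A',B\neq0$. Let $R>0$ and $t=R+\operatorname{Tr}A$. Apply (f) to the normalizations of $A\oplus R$, $A'\oplus0$, and $B\oplus0$, with $\delta=\operatorname{Tr}A'/(t+\operatorname{Tr}A')$. By Lemma A.1(1),
$$\mathbf F(A+A',B)\le\sqrt{1+\operatorname{Tr}A'/t}\;\mathbf F(A,B)+L\sqrt{\operatorname{Tr}A'\operatorname{Tr}B}.$$
Letting $R\to\infty$ gives

$$
\mathbf F(A+A',B)\le\mathbf F(A,B)+L\sqrt{\operatorname{Tr}A'\operatorname{Tr}B}. \tag{A.2}
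$$

For $X=(A,B)$, it follows that $\mathbf F(X\oplus(a,b))\le\mathbf F(X)+L\sqrt{a(b+\operatorname{Tr}B)}$. Replace $(a,b)$ by $(a/\lambda,\lambda b)$, use Lemma A.1(4), and let $\lambda\to\infty$. This yields

$$
\mathbf F(X\oplus(a,b))\le\mathbf F(X)+L\sqrt{ab}. \tag{A.3}
$$

*Step 2: Pure states.* Let $\Pi_s=(\psi,\xi)$ be a pair of pure qubit states with $|\langle\psi|\xi\rangle|=s\in(0,1]$, and put $w(s)=\mathbf F(\Pi_s)$. Up to isometry $\Pi_s\otimes\Pi_t=\Pi_{st}$, so $w$ is multiplicative.

We have $\xi\le\psi+\varepsilon I$ for $\varepsilon=\sqrt{1-s^2}$. Lemma A.1(2) and (A.2) then give
$$1=\mathbf F(\xi,\xi)\le w(s)+L\sqrt{2\varepsilon}.$$
Thus $w$ is positive near one, and hence on all of $(0,1]$. A multiplicative function from $(0,1]$ to $(0,1]$ is monotone and is therefore a power, $w(s)=s^q$. Measuring in a basis containing $|\psi\rangle$ gives $w(s)\le s$, so $q\ge1$.

*Step 3: Direct sums of pure pairs.* We claim that

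$$
\mathbf F\Big(\bigoplus_j(a_j,b_j)\otimes\Pi_{s_j}\Big)\le L\sum_j\sqrt{a_jb_j}\,s_j^q. \tag{A.4}
$$

We use induction on the number of blocks, the empty sum being trivial. Let $s_1$ be the largest overlap. The pair on the left factors as

$$
\Pi_{s_1}\otimes\Big[(a_1,b_1)\oplus\bigoplus_{j\ge2}(a_j,b_j)\otimes\Pi_{s_j/s_1}\Big].
$$

By multiplicativity, (A.3), and the induction hypothesis, its fidelity is at most
$$s_1^q\Big[L\sqrt{a_1b_1}+L\sum_{j\ge2}\sqrt{a_jb_j}\,(s_j/s_1)^q\Big].$$
This proves (A.4), with a constant that does not grow with the number of blocks.

By Jordan's lemma, a pair of projections $(P,Q)$ is a direct sum of pairs $\Pi_s$, one for each nonzero singular value $s$ of $PQ$, together with pairs having a zero entry. Hence (A.4) and Lemma A.1(1) give, for any projections $P_j,Q_j$,

$$
\mathbf F\Big(\bigoplus_j(a_jP_j,b_jQ_j)\Big)\le L\sum_j\sqrt{a_jb_j}\,\|P_jQ_j\|_q^q. \tag{A.5}
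$$

*Step 4: General states.* Write spectral decompositions $\rho=\sum_{k=1}^Na_kP_k$ and $\sigma=\sum_{l=1}^Nb_lQ_l$, with $\sum_kP_k=\sum_lQ_l=I$ and $N\ge2$. Zero projections are allowed. Put
$$M=\max_{k,l}\sqrt{a_kb_l}\,\|P_kQ_l\|_q^q.$$
Lemma A.1 and Jordan's lemma give $\mathbf F(\rho,\sigma)\ge\max_{k,l}\mathbf F(a_kP_k,b_lQ_l)\ge M$.

For an upper bound, let $|e\rangle=N^{-1/2}\sum_k|k\rangle$ and define isometries

$$
V=\sum_kP_k\otimes|k\rangle\otimes|e\rangle,\qquad W=\sum_lQ_l\otimes|e\rangle\otimes|l\rangle .
$$

They satisfy $V^\dagger W=I/N$. If $\langle\psi|\xi\rangle=1/N$, the map $v\otimes|\psi\rangle+v'\otimes|\xi\rangle\mapsto Vv+Wv'$ is therefore an isometry. It sends $(\rho,\sigma)\otimes\Pi_{1/N}$ to $(V\rho V^\dagger,W\sigma W^\dagger)$. Dephasing the two added registers then produces $\bigoplus_{k,l}(a_kP_k/N,\,b_lQ_l/N)$. Data processing and (A.5) give $N^{-q}\mathbf F(\rho,\sigma)\le LNM$.

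Now let $z=q/2$. Since $F_z(\rho,\sigma)=\|\sum_{k,l}(a_kb_l)^{1/2q}P_kQ_l\|_q^q$, compression and the triangle inequality for $\|\cdot\|_q$ bound $F_z$ in terms of the same $M$. Altogether,

$$
M\le\mathbf F(\rho,\sigma)\le LN^{q+1}M,\qquad M\le F_z(\rho,\sigma)\le N^{2q}M .
$$

Apply these bounds to $\rho^{\otimes n}$ and $\sigma^{\otimes n}$, for which $N$ grows polynomially in $n$. Both fidelities are multiplicative, so taking $n$th roots and letting $n\to\infty$ gives $\mathbf F=F_z$.

*Step 5: The range of $z$.* Step 2 gave $z\ge1/2$. For $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$,

$$
F_z\big(\operatorname{diag}(1-\delta,\delta),|+\rangle\!\langle+|\big)=2^{-z}\big((1-\delta)^{1/2z}+\delta^{1/2z}\big)^z .
$$

If $z>1$, this exceeds its value at $\delta=0$ by $(z2^{-z}+o(1))\,\delta^{1/2z}$ as $\delta\to0$, which contradicts (f). ∎

### A.3 Proof of Corollary 3.3 (Characterization of the Uhlmann and Holevo fidelities)

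By Theorem 3.2, we need only consider $F_z$ with $q=2z\in[1,2]$, and for these $\mathbf F_S\le\mathbf F_{\mathrm{av}}$.

Suppose that $1<q<2$, and let $q'=q/(q-1)$. For the pair $\Pi_s=(\psi,\xi)$ and any qubit state $\omega$, we have $F_z(\psi,\omega)=\langle\psi|\omega^{1/q}|\psi\rangle^{q/2}$, and likewise for $\xi$. Concavity of $t^{q/2}$ and Hölder's inequality give $\mathbf S(\psi,\xi)^2\le\|(\psi+\xi)/2\|_{q'}^q$. Hence

$$
\mathbf F_S(\psi,\xi)\le2\left[\Big(\frac{1+s}2\Big)^{q'}+\Big(\frac{1-s}2\Big)^{q'}\right]^{q-1}-1=O(s^2)\qquad(s\to0).
$$

For small $s$, this is less than $F_z(\psi,\xi)=s^q$.

For the Holevo fidelity, the choice $\sqrt\sigma\propto\sum_i\sqrt{\rho_i}$ gives equality in (A.1) for every $r$.

For the Uhlmann fidelity and $r=2$, take purifications with overlap $F_{1/2}(\rho_1,\rho_2)$, and let $\sigma$ be the marginal of their normalized sum. Uhlmann's theorem gives equality in (A.1). For $r=3$, take three pure qubit states with pairwise overlaps $1/2$ and average $I/2$. Concavity of the square root gives $\mathbf S^2\le1/2$, so $\mathbf F_S\le1/4<1/2=\mathbf F_{\mathrm{av}}$. ∎

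### A.4 Proof of Proposition 4.2 (Coins and the composition law)

(1) Suppose that $x<y$ and $[x',y']\subseteq[x,y]$. Then a stochastic map sends $(\beta_x,\beta_y)$ to $(\beta_{x'},\beta_{y'})$. Indeed, the affine map of probabilities that does so has slope in $[0,1]$ and a fixed point in $[0,1]$. By (D1), distances between coins are monotone under nesting of intervals.

In particular, $|y-x|\ge\varepsilon$ implies $d(\beta_x,\beta_y)\ge\min_\pm d(\beta_x,\beta_{x\pm\varepsilon})>0$. So if $t\mapsto\beta_{x(t)}$ is continuous for $d$, then $x(t)$ is continuous in the usual sense.

Let $x<v<y$. Dephasing a path from $\beta_x$ to $\beta_y$ gives a path of coins that is no longer than the original and that passes through $\beta_v$. By (D3) and the triangle inequality,
$$d(\beta_x,\beta_y)=d(\beta_x,\beta_v)+d(\beta_v,\beta_y).$$
Thus $g(x):=\operatorname{sgn}(x)\,d(\beta_0,\beta_x)$ is strictly increasing, and $d(\beta_x,\beta_y)=|g(x)-g(y)|$. Invariance under the bit flip shows that $g$ is odd. Along a path of coins, $g(x(t))$ is continuous. The range of $g$ is therefore an interval, so $g$ is continuous.

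(2) Given invertible $\rho$ and $\sigma$, extend the segment between them slightly at both ends. This gives states $\tau_0,\tau_1$ and $\varepsilon>0$ with $\rho=(1-\varepsilon)\tau_0+\varepsilon\tau_1$ and $\sigma=\varepsilon\tau_0+(1-\varepsilon)\tau_1$. So $(\rho,\sigma)$ can be prepared from some $(\beta_{-x},\beta_x)$, and $d(\rho,\sigma)\le2g(x)<\Delta$. Continuity of $g$ gives the remaining claims.

(3) On $[0,\Delta)$, the operation $\Gamma$ is commutative and associative, because tensor products are so up to unitaries. Appending a fixed state is reversible, so $\Gamma(s,0)=s$.

Realize $s\le s'$ by nested symmetric pairs of coins. Then (D1) and the triangle inequality give
$$0\le\Gamma(s',t)-\Gamma(s,t)\le s'-s.$$
Hence $\Gamma$ is continuous and nondecreasing, and $\max\{s,t\}\le\Gamma(s,t)\le s+t$. Setting $\Gamma(\Delta,t)=\Gamma(t,\Delta)=\Delta$ extends it continuously to $[0,\Delta]$.

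For $x>0$, majority vote and (D1) show that $d(\beta_{-x}^{\otimes n},\beta_x^{\otimes n})\to\Delta$. This rules out $\Gamma(s,s)=s$ for $0<s<\Delta$, so Fact 2.2 applies. For $s,t<\Delta$ we have $\Gamma(s,t)<\Delta$ by (2), and therefore $\phi(\Gamma(s,t))=\phi(s)+\phi(t)$. ∎

### A.5 Proof of Theorem 4.3 (Classical dichotomy)

Put $D=\phi\circ d$. By Fact 2.3 and the symmetry of $D$, there is a nonzero finite positive measure $\mu$ on $[1/2,\infty]$ such that, on commuting pairs,

$$
D=\int J_\alpha\,\mathrm d\mu(\alpha),\qquad J_\alpha(p,p'):=D_\alpha(p\|p')+D_\alpha(p'\|p). \tag{A.6}
$$

Here $0\le J_\alpha\le J_\infty=h$. We write $D(x,y)$ and $J_\alpha(x,y)$ for the values on $(\beta_x,\beta_y)$. The task is to find the measures $\mu$ for which $D(x,y)$ has the form $\phi(|g(x)-g(y)|)$.

*Step 1: A scaling limit.* Let $\Lambda(x)=\ln(1+e^x)$, and let $\kappa=\Lambda''$ be the logistic probability density. For finite $\alpha\ne1$,

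$$
D_\alpha(\beta_x\|\beta_y)=\frac{\Lambda(\alpha x+(1-\alpha)y)-\alpha\Lambda(x)-(1-\alpha)\Lambda(y)}{\alpha-1}. \tag{A.7}
$$

Also, $J_1(x,y)=(x-y)(\Lambda'(x)-\Lambda'(y))$ and $J_\infty(x,y)=|x-y|$.

As $\lambda\to\infty$, we have $\Lambda(\lambda x)/\lambda\to x_+:=\max\{x,0\}$, and $\Lambda'(\lambda x)$ tends to the unit step function with value $1/2$ at zero. Convolving these two limits with $\kappa$ returns $\Lambda$ and $\Lambda'$. By dominated convergence and Tonelli's theorem, the limit $E(x,y):=\lim_{\lambda\to\infty}D(\lambda x,\lambda y)/\lambda$ therefore exists, and

$$
D(x,y)=\int_{\mathbb R}E(x-u,y-u)\,\kappa(u)\,\mathrm du. \tag{A.8}
$$

The formulas above give
$$m:=E(0,1)=\tfrac12\mu(\{1\})+\mu((1,\infty]).$$
The two alternatives of the theorem correspond to $m=0$ and $m>0$.

*Step 2: The case $m=0$.* Now $\mu$ is carried by $[1/2,1)$. Let $\theta(x)=\arctan e^{x/2}$, so that $\theta'=\sqrt\kappa/2$ and $F_{\mathrm{cl}}(\beta_x,\beta_y)=\cos(\theta(x)-\theta(y))$. For $\alpha<1$, Taylor's theorem turns (A.7) into $\frac\alpha2\kappa(v)(x-y)^2$, with $v$ between $x$ and $y$. Hence

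$$
D(x,y)=\Big(4\int\alpha\,\mathrm d\mu+o(1)\Big)\big(\theta(x)-\theta(y)\big)^2
$$

as $x-y\to0$, uniformly on compact sets.

Regard $g$ as a function of $\theta$. Take compact intervals $I,I'\subset(0,\pi/2)$ with $|I|<|I'|$, and cut each into $n$ equal pieces. For large $n$, the value of $D$ across each piece of $I$ is smaller than across each piece of $I'$. The same then holds for $d$. Summing over the pieces, the increment of $g$ over $I$ is at most its increment over $I'$. By continuity, intervals of equal length have equal increments. So $g$ is affine in $\theta$, which means that $d=c\arccos F_{\mathrm{cl}}$ on coins for some $c>0$.

It remains to identify $\mu$. As $\lambda\to\infty$,

$$
F_{\mathrm{cl}}(\beta_{-\lambda},\beta_{2\lambda})\sim e^{-\lambda/2},\qquad F_{\mathrm{cl}}(\beta_{-\lambda-2},\beta_{\lambda+2})\sim\tfrac2e\,e^{-\lambda/2}.
$$

Thus $D(-\lambda,2\lambda)\le D(-\lambda-2,\lambda+2)$ for large $\lambda$, and so $E(-1,2)\le E(-1,1)$. On the other hand, (A.7) gives
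$$E(-1,y)=\int\Big(1+\min\Big\{y,\frac\alpha{1-\alpha}\Big\}\Big)\mathrm d\mu(\alpha)\qquad(y\ge1).$$
Hence $\mu$ is concentrated at $1/2$, and $D=-c'\ln F_{\mathrm{cl}}$ on all commuting pairs, for some $c'>0$.

Coins attain every value of $d$, so $\Delta=c\pi/2$ and $\phi(t)=-c'\ln\cos(t/c)$. Therefore $\cos(d/c)=e^{-D/c'}$ on all pairs. This is the first alternative.

*Step 3: The case $m>0$; the form of $E$.* Here $\phi(g(\lambda))=D(0,\lambda)\sim m\lambda$. If $\Delta$ were finite, this quantity would be bounded by $\phi(\Delta/2)$. So $\Delta=\infty$, the function $g$ has an inverse $G$ defined on $\mathbb R$, and $\phi(t)\sim mG(t)$ as $t\to\infty$.

We show by induction that the finite limit $k_n:=\lim_{t\to\infty}\phi(nt)/\phi(t)$ exists for each positive integer $n$. Clearly $k_1=1$. Suppose that $k_n$ exists, and put $\lambda=G(t)$. Then $G(nt)=(k_n+o(1))\lambda$ and
$$\phi((n+1)t)=D(-\lambda,G(nt)).$$
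For any $\eta\in(0,1)$, the interval $[-\lambda,G(nt)]$ eventually lies between the dilates of $[-\lambda,k_n\lambda]$ by $1-\eta$ and by $1+\eta$. Monotonicity under nesting gives $k_{n+1}=E(-1,k_n)/m$.

The sequence $k_n$ is nondecreasing and satisfies $k_{nn'}=k_nk_{n'}$. Comparing powers of $n$ with powers of two shows that $k_n=n^\gamma$ for some $\gamma$. Since $\Gamma(t,t)\le2t$, we have $2\phi(t)\le\phi(2t)$, so $\gamma\ge1$.

It follows that $\phi(st)/\phi(t)\to s^\gamma$ for rational $s>0$. By monotonicity, this holds locally uniformly in $s\ge0$. The same limits hold for $G$, and inverting them gives

$$
\frac{g(\lambda x)}{g(\lambda)}\longrightarrow f(x):=\operatorname{sgn}(x)\,|x|^{1/\gamma}.
$$

Consequently,

$$
E(x,y)=\lim_{\lambda\to\infty}\frac{\phi(|g(\lambda x)-g(\lambda y)|)}{\phi(g(\lambda))}\cdot\frac{\phi(g(\lambda))}\lambda=m\,|f(x)-f(y)|^\gamma .
$$

Let $f_x(u)=f(x-u)$, and let $\|\cdot\|$ be the norm of $L^\gamma(\kappa(u)\,\mathrm du)$. Let $\chi$ be the inverse of $(\phi/m)^{1/\gamma}$, an increasing homeomorphism of $[0,\infty)$. Then (A.8) becomes

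$$
|g(x)-g(y)|=\chi\big(\|f_x-f_y\|\big). \tag{A.9}
$$

*Step 4: The case $m>0$; the exponent is one.* Suppose that $\gamma>1$. The difference $f(x-u)-f(x)$ is bounded in modulus by $2|u|^{1/\gamma}$ and tends to zero as $x\to\infty$. By dominated convergence, the distance from $f_x$ to the constant function $f(x)$ tends to zero.

For $a,b>0$, apply (A.9) to the three pairs formed from the points $T^\gamma$, $(T+a)^\gamma$, and $(T+a+b)^\gamma$. The increments of $g$ add, so letting $T\to\infty$ gives $\chi(a+b)=\chi(a)+\chi(b)$. Thus $\chi$ is linear, and (A.9) implies
$$\|f_1-f_{-1}\|=\|f_1-f_0\|+\|f_0-f_{-1}\|.$$
Since $L^\gamma$ is strictly convex, the continuous functions $f_1-f_0$ and $f_0-f_{-1}$ must be positive multiples of each other. But the second is differentiable at $u=1$ and the first is not. Hence $\gamma=1$.

Now (A.8) gives $D(x,y)=m|x-y|$. For $x,y\ge0$,
$$\phi(g(x)+g(y))=D(-x,y)=mx+my=\phi(g(x))+\phi(g(y)),$$
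so $\phi$ is linear.

Finally, $J_\alpha(x,x+1)\to0$ as $x\to\infty$ for every finite $\alpha$, whereas $J_\infty(x,x+1)=1$. Dominated convergence in (A.6) gives $\mu(\{\infty\})=m$. Since $D(0,1)=m$ and every $J_\alpha(0,1)$ is positive, $\mu$ has no other mass. Thus $D=mh$ on commuting pairs. As $\phi$ is linear, this is the second alternative. ∎

### A.6 Proof of Theorem 5.1 (Classification of statistical distances)

For $z\in[1/2,1]$, Theorem 3.2 gives the triangle inequality for $\Theta_z$. Distinct states have positive distance, because some measurement distinguishes them. Data processing and multiplicativity of $F_z$ give (D1) and (D2). On coins, $\Theta_z=|\theta(x)-\theta(y)|$, which gives (D3). Hilbert's metric satisfies (D1)–(D3) by the facts recalled in Section 1.1.

Conversely, let $d$ be a statistical distance. We treat the two alternatives of Theorem 4.3 separately.

*The Bhattacharyya alternative.* Put $\mathbf F=\cos(d/c)$. We must extend $\mathbf F$ to singular states. Let $\rho$ and $\omega$ be invertible states with $\omega\ge(1-\delta)\rho$, where $0<\delta<1$, and write $\omega=(1-\delta)\rho+\delta\tau$. For small $\varepsilon>0$, there is an invertible state $\rho_0$ with $\rho=(1-\varepsilon)\rho_0+\varepsilon\tau$. The channel that prepares $\rho_0$ or $\tau$ maps the coins with second entries $\varepsilon$ and $\varepsilon+\delta-\varepsilon\delta$ to $\rho$ and $\omega$. Using (D1) and letting $\varepsilon\to0$, we get $d(\rho,\omega)\le c\arcsin\sqrt\delta$.

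For distinct invertible states $\rho$ and $\rho'$, put $\delta=\frac12\|\rho-\rho'\|_1$ and $\omega=(\rho+(\rho'-\rho)_+)/(1+\delta)$. This state dominates both $(1-\delta)\rho$ and $(1-\delta)\rho'$. Hence
$$d(\rho,\rho')\le2c\arcsin\sqrt\delta .$$
By the triangle inequality, $d$ is uniformly continuous in trace norm, so $\mathbf F$ extends continuously to all pairs of states.

Symmetry, the classical formula, multiplicativity, and the triangle inequality for $\arccos\mathbf F$ pass to the limit. So does data processing, since every channel is a limit of channels with invertible outputs. Theorem 3.2 now gives $\mathbf F=F_z$ with $z\in[1/2,1]$.

*The Hilbert alternative.* Write $\sigma^{-1/2}\rho\sigma^{-1/2}=\sum_j\lambda_j|e_j\rangle\!\langle e_j|$ and $p_j=\langle e_j|\sigma|e_j\rangle$. As in Matsumoto's reverse test [Mat10], preparing $\sigma^{1/2}|e_j\rangle\!\langle e_j|\sigma^{1/2}/p_j$ on input $j$ maps the probability vectors $(\lambda_jp_j)_j$ and $(p_j)_j$ to $\rho$ and $\sigma$. The Hilbert distance of these vectors is $h(\rho,\sigma)$. Hence $d(\rho,\sigma)\le c\,h(\rho,\sigma)$.

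For small $\varepsilon>0$, the operators $\varepsilon\,\sigma^{-1/2}|e_j\rangle\!\langle e_j|\sigma^{-1/2}$, together with $I-\varepsilon\sigma^{-1}$, form a measurement. Its outcome distributions on $\rho$ and $\sigma$ are strictly positive, and their likelihood ratios include every $\lambda_j$. Hence $d(\rho,\sigma)\ge c\,h(\rho,\sigma)$, and so $d=c\,h$. ∎
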